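# On the computational cost of an unknown scatter matrix for nonparametric estimation of an elliptical distribution generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** When location and scatter are known, estimating the generator of an elliptical distribution is a one-dimensional smoothing problem. We show that an unknown scatter matrix creates a computational obstruction, assuming that Learning With Errors is hard. We work in dimension $d\asymp n^\gamma$, $0<\gamma<1$, with compactly supported radial densities of smoothness $\beta\le2$ at scale $1/\Lambda$, and with the $L^1$ loss up to rescaling. Up to an arbitrarily small power of $n$, the best rate in polynomial time is
$$(\Lambda/n)^{\beta/(2\beta+1)}+\min(1,\Lambda/\sqrt n)^\beta ,$$
and Liebscher's plug-in estimator attains it. Without a time limit, the second term can be replaced by $d\sqrt{\log n/n}$. Thus, for $\gamma<1/2$, consistent estimation needs about $\Lambda$ observations, but about $\Lambda^2$ in polynomial time. For $\gamma<1/2$ we also give known generators, depending on $n$, for which the sample covariance is asymptotically minimax among polynomial-time estimators of scatter, constant included, although the unrestricted minimax risk is smaller by any prescribed power of $n$.

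## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from the elliptical law $\mathcal E(\mu,\Sigma,g)$ on $\mathbb R^d$, which has density
$$f(x)=|\Sigma|^{-1/2}g\big((x-\mu)^\top\Sigma^{-1}(x-\mu)\big).$$
The only infinite-dimensional parameter is the generator $g$, a function of one variable.

Kernel estimation of $g$ goes back to Stute and Werner [19] and Liebscher [14]. Battey and Linton [2] use mixture sieves. In growing dimension, Xu and Samworth [22] treat log-concave generators, and Ke, Bose and Fan [13] estimate radial moments. For $\theta=(\mu,\Sigma,h,a)$, Liebscher's estimator based on the first $n_1=\lfloor n/2\rfloor$ observations is
$$\hat g_\theta(\xi)=\frac{\xi^{1-d/2}\psi_a'(\xi)}{n_1hs_d}\sum_{i=1}^{n_1}\left[K\Big(\frac{\psi_a(\xi)-\psi_a(\xi_i)}h\Big)+K\Big(\frac{\psi_a(\xi)+\psi_a(\xi_i)}h\Big)\right],\tag{1}$$
where

- $\xi_i=(X_i-\mu)^\top\Sigma^{-1}(X_i-\mu)$ and $s_d=\pi^{d/2}/\Gamma(d/2)$;
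- $h>0$ is the bandwidth, and we take $K=\mathbf 1_{[-1/2,1/2]}$;
- $\psi_a(\xi)=(a^{d/2}+\xi^{d/2})^{2/d}-a$, with $a\ge0$.

Substituting $\hat g_\theta$ for $g$ gives a probability density $\hat f_\theta$. The *plug-in estimator* takes for $(\mu,\Sigma)$ the empirical mean and covariance of the other $n_2=n-n_1$ observations.

Ryan and Derumigny [17] optimize $h$ and $a$ for known $\mu$ and $\Sigma$, and obtain rates that do not depend on $d$. They leave the case of unknown $\mu$ and $\Sigma$ open, and suggest sample splitting for it. We ask whether any feasible procedure can match their oracle when $d$ grows.

Under a standard cryptographic assumption, the answer depends on the oracle bandwidth. Plugging in blurs each $\xi_i$ by a relative amount $n^{-1/2}$. If $d^2\log n\ll n$, the data contain enough information to remove this blur. We prove that no polynomial-time algorithm can remove it in general.

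The closest hardness results concern "Gaussian pancakes", which oscillate along one hidden direction and are not elliptical [9, 6, 12, 18]. We borrow rejection sampling on a noisy phase from Bruna, Regev, Song and Tang [6], and the lifting of uniform variables to Gaussian ones from Gupte, Vafa and Vaikuntanathan [12]. Gaussian decompositions are also used in lattice reductions, for instance in [4]. The new step is to hide the secret in a symmetry of the posterior law of $\Sigma$. This yields exactly elliptical laws and a threshold that matches the plug-in estimator. A comparable quadratic gap is known for sparse principal components under the planted clique hypothesis [3]. Evidence for a gap caused by an unknown covariance in clustering is given in [7].

Section 2 gives the rates for the generator, and Section 3 the reduction behind them. Section 4 constructs an estimator without time limit. Section 5 treats the estimation of $\Sigma$. Proofs are in the Appendix.

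**Notations.** The *radial density* $\rho$ is the density of $T=(X-\mu)^\top\Sigma^{-1}(X-\mu)/d$, that is,
$$\rho(t)=d\,s_d\,(td)^{d/2-1}g(td).$$
Estimating $g$ and estimating $\rho$ are the same task, and we also write $\mathcal E(\mu,\Sigma;\rho)$. We set
$$S_c\rho(t)=c\rho(ct),\qquad \Delta_\delta\rho=\rho(\cdot+\delta)-2\rho+\rho(\cdot-\delta).$$
For a signed measure, $\|\cdot\|_1$ is the total variation norm. The positive constants $c,C$ may change from line to line and depend at most on $\beta$.

## 2 Optimal rates for the generator in polynomial time

The generator is identified only up to scale, and it need not be square integrable [17, Section 6.2]. We therefore use the pseudo-metric
$$\ell(\hat\rho,\rho)=\inf_{c>0}\|S_c\hat\rho-\rho\|_1 .$$
For $0<\beta\le2$, let $\mathcal R(\beta,\Lambda)$ be the set of densities supported in $[1/4,2]$ such that
$$\|\Delta_\delta\rho\|_1\le(\Lambda\delta)^\beta\quad\text{for all }\delta>0 .$$
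Such a density can have of the order of $\Lambda$ oscillations of constant amplitude. The case $\beta=2$ corresponds to the second-order bias considered in [17].

Write $R(\hat\rho)=\sup\mathbb E\,\ell(\hat\rho,\rho)$ and $R(\hat f)=\sup\mathbb E\|\hat f-f\|_1$. The suprema are over all $\mu$, all $\Sigma$ and all $\rho\in\mathcal R(\beta,\Lambda)$.

Polynomial time means randomized time polynomial in $n$. All parameters may depend on $n$ and are assumed computable in polynomial time. Algorithms read polynomially many bits of each real number, and as usual we ignore exponentially small rounding errors.

A polynomial-time estimator of $\rho$ returns a step function. This covers, by discretization, efficiently evaluable estimators with polynomially bounded support and Lipschitz constant. A polynomial-time estimator of $f$ returns any function $\hat f\ge0$ that can be evaluated in polynomial time. It need not be elliptical.

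**Assumption LWE($m$).** Let $m=m(n)$ and $N=16n$, and let $\alpha_1,\dots,\alpha_N$ be independent and uniform on $(\mathbb R/\mathbb Z)^m$. Consider two laws for $(\alpha_i,b_i)_{i\le N}$.

- *Uniform input:* the $b_i$ are independent, uniform on $\mathbb R/\mathbb Z$, and independent of the $\alpha_i$.
- *Planted input:* $b_i=\langle\alpha_i,s\rangle+e_i \bmod 1$, where $s$ is uniform on $\{\pm1\}^m$ and $e_i\sim\mathcal N(0,1/100)$, all independently.

For every polynomial-time test, the difference between the two acceptance probabilities tends to zero.

This is Regev's Learning With Errors problem [16] with a binary secret. The usual version has secret in $\{0,1\}^m$, smaller noise, and $\alpha_i$ on a grid of mesh $1/Q$. To pass to ours, replace $b_i$ by $2b_i-\sum_j\alpha_{ij}$, add Gaussian noise, and spread each $\alpha_i$ uniformly over its grid cell. The total variation error is $O(Nm/Q)$, which is negligible for a large polynomial $Q$.

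The binary version is as hard as standard LWE, which is supported by quantum reductions from worst-case lattice problems [16, 5, 15]. The standard polynomial hardness conjecture gives LWE($\lceil n^\eta\rceil$) for every $\eta\in(0,1)$. Subexponential hardness allows $m$ to be a power of $\log n$.

**Theorem 2.1.** *Let $0<\beta\le2$. There are constants $\Lambda_0,c_0,c,C>0$ such that the following holds for large $n$. Suppose that $\Lambda_0\le\Lambda\le n$ and $2\le d\le c_0n/\log n$, and put $r_n=(\Lambda/n)^{\beta/(2\beta+1)}$.*

*(i) The plug-in estimator with $a=0$ and $h=d\,(n\Lambda^{2\beta})^{-1/(2\beta+1)}$ satisfies*
$$R(\hat\rho)\le C\big(r_n+(\Lambda/\sqrt n)^\beta\big).$$

*(ii) If LWE($m$) holds and $d/(m\log n)\to\infty$, then every polynomial-time estimator satisfies, from some $n$ on,*
$$R(\hat\rho)\ge c\left(r_n+\min\Big(1,\frac{\Lambda}{\sqrt{nm\log n}}\Big)^\beta\right).$$
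*This remains true if $\mu=0$ is known.*

*(iii) Without a time limit,*
$$c\,r_n\le\inf_{\hat\rho}R(\hat\rho)\le C\big(r_n+d\sqrt{\log n/n}\big).$$

*Parts (ii) and (iii) also hold for $R(\hat f)$.*

Taking $m=\lceil n^\eta\rceil$ with $\eta$ arbitrarily small identifies the exponents.

**Corollary 2.2.** *Assume LWE($\lceil n^\eta\rceil$) for every $\eta\in(0,1)$. Let $0<\beta\le2$, $d\asymp n^\gamma$ and $\Lambda=\Lambda_0n^\lambda$, with $0<\gamma<1$ and $0\le\lambda<1$. The largest $x$ such that some polynomial-time estimator has $R(\hat\rho)=O(n^{-x})$ is*
$$\min\left\{\frac{\beta(1-\lambda)}{2\beta+1},\ \beta\Big(\frac12-\lambda\Big)_+\right\}.$$
*If $\gamma<\frac12-\frac{\beta(1-\lambda)}{2\beta+1}$, the largest exponent without a time limit is $\frac{\beta(1-\lambda)}{2\beta+1}$.*

The two exponents differ exactly when $\lambda>(2\beta-1)/(4\beta)$. This is the condition that the relative oracle bandwidth $h/d$ be of smaller order than $n^{-1/2}$.

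For a fixed class with $\beta<1/2$ and $\gamma<1/(4\beta+2)$, the minimax rate is $n^{-\beta/(2\beta+1)}$, whereas the polynomial-time exponent is $\beta/2$. For every $\beta\le2$, if $\gamma<1/2<\lambda<1$, uniformly consistent estimators exist but none runs in polynomial time.

## 3 Generators whose oscillations cannot be detected

Write $d=p+q$ and $x=(v,y)\in\mathbb R^p\times\mathbb R^q$. For $B\in\mathbb R^{p\times q}$ let
$$\Sigma_B=\begin{pmatrix}I&B\\B^\top&I+B^\top B\end{pmatrix},\qquad\text{so that}\quad x^\top\Sigma_B^{-1}x=|v|^2+|y-B^\top v|^2 .$$
Let $\tau\ge1/2$ be a random variable that can be simulated in polynomial time. Let $\varrho_0$ be the density of $\tau\chi^2_d/d$, with independent factors. It is the radial density of a Gaussian scale mixture. For $0\le\varepsilon\le1/2$, define the density
$$\varrho_\varepsilon(t)\propto\varrho_0(t)\,\big(1+\varepsilon\cos(2\pi\omega t)\big).$$
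Finally, draw $B$ with independent $\mathcal N(0,1/N)$ entries, and let $\mathbb M_\varepsilon$ be the unconditional law of $2n$ independent observations from $\mathcal E(0,\Sigma_B;\varrho_\varepsilon)$.

**Theorem 3.1.** *Let $N=16n$ and $q=mk$, where $k\ge64\log N$ is an integer and $2q\le d\le N$. Let $\omega$ be polynomially bounded in $n$, with*
$$\omega^2\ge800\,(d/k)\,N\log N .\tag{2}$$
*There is a polynomial-time algorithm which maps $(\alpha_i,b_i)_{i\le N}$ to $2n$ points of $\mathbb R^d$. The law of its output is within total variation distance $C/n$ of $\mathbb M_0$ for uniform input, and of $\mathbb M_\varepsilon$ for planted input.*

This theorem is unconditional. With $k=\lfloor d/(2m)\rfloor$, condition (2) holds as soon as $\omega^2\ge3200\,mN\log N$, a threshold which does not involve $d$.

For example, $\tau=1$ and $\varepsilon=1/2$ give the generator
$$g_\omega(\xi)\propto e^{-\xi/2}\Big(1+\tfrac12\cos(2\pi\omega\xi/d)\Big).\tag{3}$$
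Under LWE($m$) and the conditions of the theorem, no polynomial-time test of normality with unknown covariance has worst-case power against $g_\omega$ asymptotically above its level.

The idea of the proof is as follows. Given Gaussian data, $B$ is its posterior mean plus a centered Gaussian matrix. Changing the signs of $m$ blocks of this matrix preserves the joint law, and each $\xi_i$ is an affine function of these signs. Its coefficients can be prescribed modulo one period of the cosine. The secret $s$ then plays the role of the signs.

## 4 Data-driven choice of all the parameters

Without a time limit, $\mu$ and $\Sigma$ can be treated as two more tuning parameters. We apply the minimum distance method of Yatracos, in the form developed by Devroye and Lugosi [8].

Let $\theta$ range over parameters with rational entries. Let $\mathcal A$ be the class of the sets $\{\hat f_\theta>\hat f_{\theta'}\}$, and let $P_{n_2}$ be the empirical law of the last $n_2$ observations. Choose $\tilde\theta$ to minimize, within $1/n$,
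$$\sup_{A\in\mathcal A}\Big|\int_A\hat f_\theta-P_{n_2}(A)\Big| .$$

**Proposition 4.1.** *For $d\ge2$ and every elliptical density $f$ with parameters $(\mu,\Sigma,g)$,*
$$\mathbb E\|\hat f_{\tilde\theta}-f\|_1\le3\inf_{h,a}\mathbb E\|\hat f_{(\mu,\Sigma,h,a)}-f\|_1+Cd\sqrt{\frac{\log(nd)}n}.$$

No smoothness or moment condition is needed. The benchmark is the estimator (1) with the true $\mu$ and $\Sigma$ and the best $(h,a)$. Under the assumption of Corollary 2.2, Theorem 2.1(ii) shows that no polynomial-time estimator satisfies such an inequality, whatever the constants.

## 5 Estimation of the scatter matrix with a known generator

An oscillating generator is very informative about $\Sigma$. The next result shows that polynomial-time estimators may be unable to use any of this extra information.

Let $\mathcal S=\{\Sigma:I/2\preceq\Sigma\preceq2I\}$. For $n$ observations from $\mathcal E(0,\Sigma,g_\omega)$, with $g_\omega$ known and given by (3), define
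$$R(\hat\Sigma)=\sup_{\Sigma\in\mathcal S}\mathbb E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F^2 .$$

**Theorem 5.1.** *Suppose that $\omega$ is polynomially bounded in $n$ and that*
$$\frac d{m\log n}\to\infty,\qquad\frac{d^2\log n}n\to0,\qquad\frac{\omega^2}{nm\log n}\to\infty .$$

*(i) Some estimator satisfies $R(\hat\Sigma)=O(d^2/\omega^2)$.*

*(ii) The sample covariance $n^{-1}\sum_iX_iX_i^\top$ satisfies $R(\hat\Sigma)\le(1+o(1))\,d^2/n$.*

*(iii) Under LWE($m$), every polynomial-time estimator satisfies $R(\hat\Sigma)\ge(1-o(1))\,d^2/n$.*

The ratio between the bounds in (iii) and (i) is of order $\omega^2/n$, which can be an arbitrarily large power of $n$.

## 6 Extensions and open problems

### 6.1 Larger classes and other losses

The lower bounds hold for every class containing $\mathcal R(\beta,\Lambda)$. Our analysis of the plug-in estimator uses both the compact support and the condition $\beta\le2$. For $\beta>2$, one would presumably have to correct for the blur by deconvolution. For the full density $f$ we prove a gap, but no matching polynomial-time upper bound.

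### 6.2 Small dimensions

The reduction needs $d$ to exceed a multiple of $m\log n$, so it says nothing about fixed $d$. It would be interesting to know how the time needed to match the oracle grows with $d$.

# Appendix

## A Proof of Theorem 2.1

We have $\|\Delta_\delta\varphi\|_1\le\min(4\|\varphi\|_1,\delta^2\|\varphi''\|_1)$. Since $\beta\le2$, it follows that
$$\|\varphi\|_1\le C\ \text{ and }\ \|\varphi''\|_1\le CJ^2\quad\Longrightarrow\quad\|\Delta_\delta\varphi\|_1\le4C(J\delta)^\beta .\tag{4}$$

### A.1 The plug-in estimator

**Step 1. Estimation of $\mu$ and $\Sigma$.** The estimated distances are affine invariant. We may therefore assume that $X=\sqrt{dT_0}\,U$, where $T_0=T/\mathbb ET\in[1/8,8]$ and $U$ is uniform on the sphere and independent of $T_0$. The density $\rho^\circ$ of $T_0$ is a rescaling of $\rho$, and $\|\Delta_\delta\rho^\circ\|_1\le(2\Lambda\delta)^\beta$.

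The vector $(1,X)$ has second moment matrix $I$ and squared norm at most $9d$. Let $G$ be its empirical second moment matrix on the last $n_2$ observations. Then
$$\mathbb E\|G-I\|_F^2\le81d^2/n_2,\qquad \mathbb E|\hat\mu|^2=d/n_2 .$$
By the matrix Chernoff inequality [20], the event $E=\{\|G-I\|_{\rm op}\le1/2\}$ fails with probability at most $2(d+1)e^{-n_2/(108d)}$. This is at most $1/n$ if $c_0$ is small. The complement of $E$ thus contributes at most $2/n$ to the risk.

The matrix $M=\hat\Sigma^{-1}$ is the lower right block of $G^{-1}$. On $E$, its eigenvalues lie in $[2/3,2]$. Moreover $\|M-I\|_F\le2\|G-I\|_F$ and $|\hat\mu|\le1/2$.

**Step 2. The blur.** Condition on the last $n_2$ observations, assume that $E$ holds, and put $\bar c=\operatorname{tr}M/d$. For a new observation,
$$T':=\frac{(X-\hat\mu)^\top M(X-\hat\mu)}{\bar cd}=T_0+Z_1T_0+Z_2\sqrt{T_0}+b,$$
where
$$Z_1=\frac{U^\top MU}{\bar c}-1,\qquad Z_2=-\frac{2U^\top M\hat\mu}{\bar c\sqrt d},\qquad b=\frac{\hat\mu^\top M\hat\mu}{\bar cd}\in[0,1].$$
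The pair $(Z_1,Z_2)$ is centered and independent of $T_0$. Since $\mathbb EZ_1^2=2\|M-\bar cI\|_F^2/(\bar c^2d(d+2))$ and $\|M-\bar cI\|_F\le\|M-I\|_F$,
$$\mathcal V:=\mathbb EZ_1^2+\mathbb EZ_2^2+b\le C\big(\|G-I\|_F^2/d^2+|\hat\mu|^2/d\big).$$
Hence $\mathbb E[\mathcal V\mathbf 1_E]\le C/n$.

Let $P$ be the Markov operator taking the law of $T_0$ to that of $T'$. Let $\delta=n^{-1/2}$, and let $r$ be the convolution of $\rho^\circ$ with the triangular density on $[-\delta,\delta]$. Then $\|r-\rho^\circ\|_1\le(2\Lambda\delta)^\beta$ and $r''=\delta^{-2}\Delta_\delta\rho^\circ$. As $P$ is a contraction, Lemma E.1 gives
$$\|P\rho^\circ-\rho^\circ\|_1\le2\|r-\rho^\circ\|_1+\|Pr-r\|_1\le C(1+n\mathcal V)(\Lambda/\sqrt n)^\beta .$$

**Step 3. Bias and variance.** The function $S_{\bar c}\hat\rho$ is obtained by folding onto $\mathbb R_+$ the ordinary kernel estimator built from $n_1$ copies of $T'$, with bandwidth $h_1=h/(\bar cd)$. Folding does not increase the distance to $\rho^\circ$.

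The bias has $L^1$ norm at most $\|P\rho^\circ-\rho^\circ\|_1+C(\Lambda h_1)^\beta$. On $E$, both $T'$ and $h_1$ are bounded by a constant. By the Cauchy–Schwarz inequality, the stochastic term therefore has expected $L^1$ norm at most $C(nh_1)^{-1/2}$. Both $(\Lambda h_1)^\beta$ and $(nh_1)^{-1/2}$ are of order $r_n$. Taking expectations proves (i).

### A.2 Estimators without time limit

**Upper bound.** The computation of Step 3, with the true $\mu$ and $\Sigma$, bounds the infimum in Proposition 4.1 by $Cr_n$. This gives the bound for $R(\hat f)$. Lemma E.2 transfers it to $R(\hat\rho)$.

**Lower bound.** Take $\mu=0$ and $\Sigma=I$. Fix a smooth density $r_0$ supported in $[1/4,2]$, with $r_0\ge1/2$ on $[1/2,3/2]$. Fix a smooth function $\varphi\ne0$ supported in $[0,1]$, with $\int\varphi=0$ and $|\varphi|\le1$. Set
$$J=\big\lceil(n\Lambda^{2\beta})^{1/(2\beta+1)}\big\rceil\ge\Lambda,\qquad\varepsilon=c_1(\Lambda/J)^\beta,$$
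and for $v\in\{\pm1\}^J$ let
$$\rho_v(t)=r_0(t)+\varepsilon\sum_{j=0}^{J-1}v_j\,\varphi\big(J(t-\tfrac12)-j\big).$$
By (4), these functions belong to $\mathcal R(\beta,\Lambda)$ if $c_1$ is small and $\Lambda_0$ is large. The Kullback–Leibler divergence of the sample under $\rho_v$ from the sample under $r_0$ is at most $2n\varepsilon^2\le2c_1^2J$.

The Varshamov–Gilbert lemma [21] gives at least $2^{J/8}$ of these densities at mutual $L^1$ distance at least $4u$, where $u=\varepsilon\|\varphi\|_1/16$. We must extract a family which is separated for $\ell$.

If $\ell(\rho_v,\rho_w)<u$, then $\|S_c\rho_v-\rho_w\|_1<u$ for some $c\in[1/8,8]$, since otherwise the supports are disjoint. On this interval, $c\mapsto S_c\rho_v$ is $CJ$-Lipschitz in $L^1$. For given $v$, each subinterval of length $u/(CJ)$ therefore serves at most one $w$. Hence there are $O(J/u)=O(J^3)$ such $w$.

Since $J\to\infty$, greedy selection leaves at least $2^{J/10}$ densities at mutual $\ell$-distance at least $u$. For small $c_1$, Fano's inequality [21] bounds both risks below by $u/4\ge cr_n$. This proves (iii).

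### A.3 Polynomial-time estimators

**Step 1. Two radial densities.** Apply Theorem 3.1 with
$$k=\Big\lfloor\frac d{2m}\Big\rfloor,\qquad\omega=\Big\lceil\sqrt{3200\,mN\log N}\Big\rceil,\qquad\varepsilon=c_2\min(1,\Lambda/\omega)^\beta .$$
Let $\tau-1/2$ be the mean of three independent uniform variables on $[0,1]$. The density $f_\tau$ has two integrable derivatives. For $j\le2$ and large $d$,
$$\|\varrho_0^{(j)}\|_1\le\|f_\tau^{(j)}\|_1\,\mathbb E(\chi_d^2/d)^{-j}\le C .$$

Fix a smooth function $0\le\zeta\le1$, supported in $[1/4,2]$ and equal to one on $[1/3,7/4]$. Define the densities $\rho_0\propto\zeta\varrho_0$ and $\rho_\varepsilon\propto\zeta\varrho_\varepsilon$. By (4), both belong to $\mathcal R(\beta,\Lambda)$ if $c_2$ is small and $\Lambda_0$ is large.

The cutoff removes mass at most $Ce^{-cd}=o(1/n)$. Up to $o(1)$ in total variation, the reduction therefore returns $2n$ observations from $\mathcal E(0,\Sigma_B;\rho_0)$ or from $\mathcal E(0,\Sigma_B;\rho_\varepsilon)$, with $B$ random.

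By (iii), it suffices to bound the risk below by $c\varepsilon$. If $\varepsilon<n^{-2/5}$, this already follows from (iii), because $r_n\ge n^{-2/5}$. We may thus assume that $\varepsilon\ge n^{-2/5}$, so that $1/\omega$ and $n^{-1/2}$ are $o(\varepsilon)$.

**Step 2. A scale-invariant statistic.** Let $c_*=(1+1/(2\omega))^{-1}$ and $D(\rho)=\|\rho-S_{c_*}\rho\|_1$. Dilations commute and preserve the $L^1$ norm, so
$$|D(\hat\rho)-D(\rho)|\le2\ell(\hat\rho,\rho).$$
Since $\|\rho_0'\|_1\le C$, we have $D(\rho_0)=O(1/\omega)=o(\varepsilon)$.

Next write $\rho_\varepsilon(t)=\phi(t)(1+\varepsilon\cos2\pi\omega t)$. Here $\|\phi'\|_1\le C$, and $\phi$ has mass $1-o(1)$ on $[1/2,3/2]$, where $\cos\pi t\le0$. Test against $\cos2\pi\omega t$ and integrate the oscillating terms by parts:
$$\begin{aligned}D(\rho_\varepsilon)&\ge\int\rho_\varepsilon(t)\big[\cos2\pi\omega t-\cos(2\pi\omega t+\pi t)\big]dt\\&=\frac\varepsilon2\int\phi(t)(1-\cos\pi t)\,dt+O(1/\omega)\ \ge\ \big(\tfrac12-o(1)\big)\varepsilon .\end{aligned}$$

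**Step 3. The test.** Suppose that a polynomial-time estimator has $R(\hat\rho)\le\varepsilon/300$ for infinitely many $n$. Run it on the first $n$ outputs of the reduction, and accept if $D(\hat\rho)>\varepsilon/4$. This takes polynomial time, since $\hat\rho$ is a step function.

By Markov's inequality, $2\ell(\hat\rho,\rho)\le\varepsilon/5$ with probability at least $9/10$, for each $B$ and both radial densities. The test thus has advantage at least $4/5-o(1)$ along these $n$, which contradicts LWE($m$).

**Step 4. Estimators of $f$.** For a function $F$ on $\mathbb R^d$, let $F^*(x)=c_*^{d/2}F(\sqrt{c_*}\,x)$. This map preserves the $L^1$ norm. If $f$ is the density of $\mathcal E(0,\Sigma;\rho)$, then $\int(f-f^*)_+=D(\rho)/2$.

Put $\Psi=(1-\hat f^*/\hat f)_+$, with $\Psi=0$ where $\hat f=0$. Then $0\le\Psi\le1$ and $\int\Psi\hat f=\int(\hat f-\hat f^*)_+$. Consequently,
$$\Big|2\int\Psi f-D(\rho)\Big|\le6\|\hat f-f\|_1 .$$
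The average of $\Psi$ over the last $n$ outputs estimates $\int\Psi f$ with error $O_P(n^{-1/2})=o_P(\varepsilon)$. Use twice this average in place of $D(\hat\rho)$ in Step 3. If $R(\hat f)\le\varepsilon/300$ infinitely often, we obtain the same contradiction. This proves (ii). ∎

## B Proof of Theorem 3.1

**Step 1. A Gaussian sample compatible with every sign vector.** Draw $V\in\mathbb R^{N\times p}$ with independent standard normal entries, and put
$$\Omega=(NI+V^\top V)^{-1},\qquad H=(I+VV^\top/N)^{-1}.$$
Then $H+V\Omega V^\top=I$ and $V^\top H=N\Omega V^\top$.

Given $V$, draw $\Gamma\in\mathbb R^{p\times q}$ with $\mathcal N(0,\Omega)$ columns and $R\in\mathbb R^{N\times q}$ with $\mathcal N(0,H)$ columns, all independent. Divide the $q$ columns into $m$ blocks of size $k$. For $s\in\{\pm1\}^m$, let $D_s$ be the diagonal matrix equal to $s_j$ on block $j$. Define
$$Y=R+VV^\top R/N,\qquad B_s=V^\top R/N+\Gamma D_s,$$
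$$Z_s=Y-VB_s=R-V\Gamma D_s .$$

Fix $s$ and condition on $V$. The columns of $(B_s,Z_s)$ are independent centered Gaussian vectors. The covariances of their two parts and the cross-covariance are
$$\frac{V^\top HV}{N^2}+\Omega=\frac IN,\qquad H+V\Omega V^\top=I,\qquad\frac{V^\top H}N-\Omega V^\top=0 .$$
Thus $V$, $B_s$ and $Z_s$ are independent, $B_s$ has independent $\mathcal N(0,1/N)$ entries, and $Z_s$ is standard Gaussian.

Let $v_i,y_i,r_i$ be the rows of $V,Y,R$. Draw independent copies $\tau_i$ of $\tau$, and set $X_i=\sqrt{\tau_i}\,(v_i,y_i)$. These points do not depend on $s$. Nevertheless, for every $s$, they are conditionally independent given $B_s$, with law $\mathcal E(0,\Sigma_{B_s};\varrho_0)$.

**Step 2. The phases are affine in $s$.** Let $w_i=\Gamma^\top v_i$, and let $r_{ij},w_{ij}\in\mathbb R^k$ be the blocks of $r_i,w_i$. We have $y_i-B_s^\top v_i=r_i-D_sw_i$. Hence $T_i(s)=X_i^\top\Sigma_{B_s}^{-1}X_i/d$ satisfies
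$$\omega T_i(s)=L_{i0}+\sum_{j=1}^ms_jL_{ij},\tag{5}$$
where
$$L_{i0}=\frac{\omega\tau_i}d\big(|v_i|^2+|r_i|^2+|w_i|^2\big),\qquad L_{ij}=-\frac{2\omega\tau_i}d\langle r_{ij},w_{ij}\rangle .$$

**Step 3. The coefficients are almost uniform modulo one.** Consider the event
$$E=\Big\{\|V\|_{\rm op}\le3\sqrt N,\ \ \min_{i,j}|w_{ij}|^2\ge\frac{dk}{80N}\Big\}.$$
The first condition fails with probability at most $e^{-N/2}$. When it holds, $H\succeq I/10$ and $\Omega\succeq I/(10N)$.

Given $V$, the variable $|w_{ij}|^2$ has the law of $(v_i^\top\Omega v_i)\chi_k^2$. We use $p\ge d/2$ and $\mathbb P(\chi_l^2\le l/2)\le e^{-l/16}$, for $l=p$ and $l=k$, to get
$$\mathbb P(E^c)\le e^{-N/2}+Ne^{-p/16}+Nme^{-k/16}\le C/N^2 .$$

On $E$, generate $R$ as $R'+R''/\sqrt{10}$. Here $R'$ has independent $\mathcal N(0,H-I/10)$ columns, and $R''$ is an independent standard Gaussian matrix. Decompose each block of each row of $R''$ as
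$$r''_{ij}=\zeta_{ij}\,w_{ij}/|w_{ij}|+r_{ij}^\perp,\qquad r_{ij}^\perp\perp w_{ij}.$$
Let $\mathcal F=(V,\Gamma,(\tau_i),R',(r_{ij}^\perp))$. Given $\mathcal F$, the $\zeta_{ij}$ are independent standard normal variables. For $j\ge1$, $L_{ij}$ is an invertible affine function of $\zeta_{ij}$ alone. By (2), its conditional variance is
$$\sigma_{ij}^2=\frac{4\omega^2\tau_i^2|w_{ij}|^2}{10d^2}\ge\frac{\omega^2k}{800Nd}\ge\log N .$$

By its Fourier expansion, the conditional density of $L_{ij}\bmod1$ differs from one by at most
$$2\sum_{l\ge1}e^{-2\pi^2\sigma_{ij}^2l^2}\le CN^{-19}.$$
On $E$, the conditional law of the whole array $(L_{ij}\bmod1)_{i\le N,\,1\le j\le m}$ is therefore within $C/N^2$ of the uniform law.

**Step 4. The algorithm.** Let $\kappa=e^{-2\pi^2/100}>1/2$.

1. Draw $\mathcal F$. If $E$ fails, return arbitrary points.
2. Draw each $L_{ij}$, $j\ge1$, from its Gaussian law given $\mathcal F$, conditioned on $L_{ij}\equiv\alpha_{ij}\pmod 1$. This is a one-dimensional discrete Gaussian law.
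3. Recover the $\zeta_{ij}$, and then $R$, the $X_i$ and the $L_{i0}$.
4. Keep each $X_i$ independently with probability $\frac12\big(1+\frac\varepsilon\kappa\cos2\pi(L_{i0}+b_i)\big)$.
5. Return the first $2n$ points kept, or arbitrary points if there are fewer.

The algorithm runs in polynomial time and does not use $s$.

**Step 5. The law of the output.** Up to item 3, and on $E$, the algorithm differs from the experiment of Step 1 in one respect only: the residues $L_{ij}\bmod1$ are exactly uniform given $\mathcal F$. The conditional law of $R$ given $\mathcal F$ and these residues is the same in both experiments. By Step 3, the two laws of $(V,\Gamma,(\tau_i),R)$ are within $C/N^2$ in total variation.

For uniform input, the phases $L_{i0}+b_i \bmod 1$ are uniform and independent of these variables. Each point is kept with probability $1/2$, independently of the sample.

For planted input, fix $s$. Since $s$ has integer entries, (5) gives
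$$L_{i0}+b_i\equiv\omega T_i(s)+e_i\pmod1 .$$
The $e_i$ are independent of $(V,\Gamma,(\tau_i),R)$, and $\mathbb E\cos2\pi(x+e_i)=\kappa\cos2\pi x$. The points are therefore kept independently with probabilities $\frac12(1+\varepsilon\cos2\pi\omega T_i(s))$.

In both cases the selection rule is now expressed through $(V,\Gamma,(\tau_i),R)$ alone. We may replace the law of these variables by that of Step 1, at a cost $C/N^2$. Given $B_s$, the selection is then ordinary rejection sampling. Its target is $\mathcal E(0,\Sigma_{B_s};\varrho_0)$ for uniform input and $\mathcal E(0,\Sigma_{B_s};\varrho_\varepsilon)$ for planted input.

The acceptance probability is at least $1/4$. Fewer than $2n=N/8$ points are therefore kept with probability at most $e^{-N/32}$. ∎

## C Proof of Proposition 4.1

Condition on $X_1,\dots,X_{n_1}$, and let $V_{\mathcal A}$ be the Vapnik–Chervonenkis dimension of $\mathcal A$. The minimum distance inequality [8, Chapters 6 and 10] states that
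$$\|\hat f_{\tilde\theta}-f\|_1\le3\inf_\theta\|\hat f_\theta-f\|_1+4\sup_{A\in\mathcal A}\Big|\int_Af-P_{n_2}(A)\Big|+\frac3n .$$
The expected supremum is at most $C\sqrt{V_{\mathcal A}/n}$ [8, Chapter 4]. By Scheffé's lemma, $\theta\mapsto\hat f_\theta$ is continuous in $L^1$, so the infimum may be taken over all real parameters. It remains to show that $V_{\mathcal A}\le Cd^2\log(nd)$.

Parametrize by $\Theta=\Sigma^{-1}$, and put $\xi=(x-\mu)^\top\Theta(x-\mu)$. Up to a factor that does not depend on $\theta$,
$$\hat f_\theta(x)=j\,F_\theta(x),\qquad F_\theta(x)=h^{-1}|\Theta|^{1/2}(a^{d/2}+\xi^{d/2})^{2/d-1}.$$
We set $F_\theta(x)=0$ if $a=\xi=0$. The integer $j\in\{0,\dots,n\}$ counts the valid inequalities $|\psi_a(\xi)\pm\psi_a(\xi_i)|\le h/2$.

Whether $\hat f_\theta(x)>\hat f_{\theta'}(x)$ is thus determined by these inequalities, for $\theta$ and $\theta'$, and by the $O(n^2)$ comparisons $jF_\theta(x)>j'F_{\theta'}(x)$.

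Each of these conditions involves a bounded number of the scalars $\xi,\xi_i,a,h,|\Theta|$ and their primed versions. Introducing a variable for each root turns it into an existential formula with $O(1)$ variables and $O(1)$ polynomials of degree $O(d)$. Quantifier elimination in a bounded number of variables [1, Chapter 14] replaces this formula by sign conditions on $d^{O(1)}$ polynomials of degree $d^{O(1)}$. The scalars themselves are polynomials of degree at most $\max(3,d)$ in the $O(d^2)$ coordinates of $(\theta,\theta')$.

By Warren's bound [11], $u$ polynomials of degree at most $D$ in $l\le u$ real variables have at most $(8eDu/l)^l$ sign vectors. If $\mathcal A$ shatters $v$ points, then $2^v\le(v\,(nd)^C)^{Cd^2}$. Hence $v\le Cd^2\log(nd)$. ∎

## D Proof of Theorem 5.1

Put $\nu=2\pi\omega/d$. The assumptions give $\nu\ge1$ for large $n$.

### D.1 An estimator without time limit

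Let $\Theta=\Sigma^{-1}\in\mathcal S$. For a symmetric matrix $A$, put $\Phi(A)=\mathbb E\cos(\nu G^\top AG)$ with $G\sim\mathcal N(0,\Sigma)$. If $\lambda_j$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$, then
$$|\Phi(A)|\le\prod_j(1+4\nu^2\lambda_j^2)^{-1/4}\le(1+\nu^2\|A\|_F^2)^{-1/4}.\tag{6}$$
If $A\succeq I/2$, the product is at most $(5/4)^{-d/4}=o(1)$. Uniformly over $\Theta,\Theta'\in\mathcal S$, we therefore have
$$\mathbb E\cos(\nu X^\top\Theta'X)=\frac{\Phi(\Theta')+\frac14\Phi(\Theta+\Theta')+\frac14\Phi(\Theta-\Theta')}{1+\frac12\Phi(\Theta)}=\tfrac14\Phi(\Theta-\Theta')+o(1).$$

Take a net of $\mathcal S$ with mesh $1/(\omega n)$ in operator norm. It can be chosen with $e^{O(d^2\log n)}=e^{o(n)}$ points. Let $\hat\Theta$ maximize $n^{-1}\sum_i\cos(\nu X_i^\top\Theta'X_i)$ over the net. By Hoeffding's inequality, with probability at least $1-e^{-cn}$, all these averages are within $1/20$ of their expectations.

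At a net point $\Theta_1$ closest to $\Theta$, we have $\nu\,\mathbb E|G^\top(\Theta-\Theta_1)G|\le4\pi/n$. The expectation at $\Theta_1$ is thus $1/4+o(1)$. On the event above, it follows that
$$\Phi(\Theta-\hat\Theta)\ge3/5-o(1)>1/2 .$$
By (6), $\|\hat\Theta-\Theta\|_F\le4/\nu$. The loss of $\hat\Theta^{-1}$ is then at most $C/\nu^2$, and it is always at most $Cd$. This proves (i).

### D.2 The sample covariance

By equivariance, take $\Sigma=I$. The risk is at most
$$\mathbb E|X|^4/n+d\,\big(\mathbb E|X|^2/d-1\big)^2 .$$
For $\xi\sim\chi_d^2$, we have $\mathbb E[\xi^je^{i\nu\xi}]=(1-2i\nu)^{-d/2-j}\,\mathbb E\xi^j$. The first two moments of $|X|^2$ therefore equal their Gaussian values up to factors $1+O(5^{-d/4})=1+o(1/n)$. This proves (ii).

### D.3 Polynomial-time estimators

**Step 1. A block known to the test.** Fix $\eta\in(0,1/2)$ and $M>0$. Apply Theorem 3.1 with $\tau=1$, $\varepsilon=1/2$ and $k=\lfloor\eta d/m\rfloor$. Its conditions hold for large $n$, and $p\ge(1-\eta)d$.

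Let $\delta=M/\sqrt n$. Independently draw a symmetric $p\times p$ matrix $A$ with unit diagonal. Its entries above the diagonal are independent, with density $\delta^{-1}\cos^2(\pi x/(2\delta))$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$, and $\|A-I\|_{\rm op}\le d\delta\to0$.

Apply the map $(v,y)\mapsto(A^{1/2}v,y)$ to the first $n$ outputs. The resulting scatter matrix $\Sigma$ has upper left block $A$. Since $\mathbb E\|B\|_F^2\le d^2/N\to0$, we have $\|\Sigma-I\|_{\rm op}\to0$ in probability.

Run a polynomial-time estimator $\hat\Sigma$ on these points. Let $\hat A_{jl}$ be the projection of $\hat\Sigma_{jl}$ onto $[-\delta,\delta]$, and set
$$W=\frac n{d^2}\sum_{j,l\le p,\ j\ne l}(\hat A_{jl}-A_{jl})^2\in[0,4M^2].$$
The test that accepts with probability $W/(4M^2)$ runs in polynomial time. By LWE($m$), the expectations of $W$ under the two inputs differ by $o(1)$.

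**Step 2. Planted input.** Up to $o(1)$ in total variation, the sample comes from $\mathcal E(0,\Sigma,g_\omega)$. The projection does not increase the errors, $W$ is bounded, and $\Sigma$ tends to $I$ in operator norm in probability. Hence
$$\mathbb EW\le(1+o(1))\frac n{d^2}R(\hat\Sigma)+o(1).$$

**Step 3. Uniform input.** Up to $o(1)$ in total variation, the sample consists of the vectors $(v_i',B'^\top v_i'+z_i)$. Given $A$, the $v_i'$ are $\mathcal N(0,A)$, the $q$ columns of $B'=A^{-1/2}B$ are $\mathcal N(0,A^{-1}/N)$, and the $z_i$ are standard Gaussian, all independently.

The sample is thus a randomization of $((v_i'),B')$ that does not depend on $A$. Let $\dot A$ be the derivative of $A$ with respect to one off-diagonal entry. The Fisher information of $((v_i'),B')$ about this entry is
$$\frac{n+q}2\operatorname{tr}\big[(A^{-1}\dot A)^2\big]\le(n+q)\|A^{-1}\|_{\rm op}^2=(1+o(1))\,n .$$

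The van Trees inequality [10] bounds a Bayes quadratic risk below by the inverse of the sum of the mean Fisher information and the information of the prior. Applying it to each entry, conditionally on the others, gives
$$\mathbb EW\ge\frac{(1-\eta)^2}{1+\pi^2/M^2}-o(1).$$
Combining the three steps, and letting $\eta\to0$ and $M\to\infty$, proves (iii). ∎

## E Technical results

**Lemma E.1.** *Let $r$ be supported in $[1/16,9]$ and have two integrable weak derivatives on $\mathbb R$. Let $Z_1,Z_2$ be centered random variables, $b\in[0,1]$, and $e(t)=Z_1t+Z_2\sqrt t+b$. Let $Pr$ be the expected image of $r(t)\,dt$ under $t\mapsto t+e(t)$. Then*
$$\|Pr-r\|_1\le C\,(\mathbb EZ_1^2+\mathbb EZ_2^2+b)\,\|r''\|_1 .$$

*Proof.* The support of $r$ is bounded, so $\|r\|_1+\|r'\|_1\le C\|r''\|_1$. Fix $(Z_1,Z_2)$ and put $z=|Z_1|+|Z_2|+b$. On $[1/16,9]$, the function $e$ and its first three derivatives are bounded by $Cz$.

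For a smooth, compactly supported $\varphi$ with $|\varphi|\le1$, let
$$I=\int\big[\varphi(t+e(t))-\varphi(t)-e(t)\varphi'(t)\big]\,r(t)\,dt .$$
We claim that $|I|\le Cz^2\|r''\|_1$. Choose $z_0>0$ such that $z\le z_0$ implies $|e'|\le1/2$. If $z>z_0$, the claim follows from $|I|\le2\|r\|_1+\|(er)'\|_1$.

If $z\le z_0$, let $\mathcal D_u=(1+ue')^{-1}\frac{d}{dt}$. Taylor's formula gives
$$I=\int_0^1(1-u)\int e(t)^2r(t)\,\mathcal D_u^2\big[\varphi(t+ue(t))\big]\,dt\,du .$$
Two integrations by parts move the derivatives onto $e^2r$ and the factors $(1+ue')^{-1}$. This proves the claim.

Finally, $\mathbb Ee(t)=b$, so
$$\int\varphi\,d(Pr-r)=\mathbb EI-b\int\varphi r' .$$
Taking the supremum over $\varphi$ and using $b^2\le b$ completes the proof. ∎

**Lemma E.2.** *Let $d\ge2$, and let $f_1,f_2$ be elliptical densities with arbitrary centers and scatter matrices. Their radial densities satisfy $\ell(\rho_2,\rho_1)\le10\|f_1-f_2\|_1$.*

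*Proof.* After an affine change of variables, $f_1$ has center $0$ and scatter matrix $I$. Let $\mu$ be the center of $f_2$, and put $\delta=\|f_1-f_2\|_1$. The function $F(v)=\|f_1(\cdot+v)-f_1\|_1$ is subadditive and depends only on $|v|$.

The symmetries $f_1(-x)=f_1(x)$ and $f_2(2\mu-x)=f_2(x)$ give $F(2\mu)\le2\delta$. Since $d\ge2$, the vector $\mu$ is a sum of two vectors of length $2|\mu|$. Hence $F(\mu)\le4\delta$, and
$$\|f_2(\cdot+\mu)-f_1\|_1\le5\delta .$$

Use the coordinates $u=x/|x|$ and $t=|x|^2/d$, with the uniform probability $du$ on the sphere. The two centered laws have densities $\rho_1(t)$ and $w(u)\,S_{c(u)}\rho_2(t)$, for some angular density $w$ and some $c(u)>0$. Integrating out $t$ gives $\int|w-1|\,du\le5\delta$. Therefore
$$\ell(\rho_2,\rho_1)\le\int\|S_{c(u)}\rho_2-\rho_1\|_1\,du\le10\delta .\qquad∎$$
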